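\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hyp}[theorem]{HYPOTHESIS}
\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{nott}{Notation}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FH}{\mathfrak{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}{d_{\mathrm{TV}}}
\allowdisplaybreaks

\begin{document}
\title[Minimax error probabilities for Ornstein-Uhlenbeck processes]{The minimax large deviation speed for the drift of an Ornstein-Uhlenbeck process driven by an unknown perturbation of long-memory fractional noise}
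\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen and Zhou proved that the drift of an Ornstein-Uhlenbeck process can be estimated consistently when the mixed derivative of the noise covariance equals that of a fractional Brownian motion of index $\beta\in(\frac12,1)$, up to a remainder bounded by a constant times $(ts)^{\beta-1}$. We determine how fast the probability of an error can decay when the remainder is unknown, the drift lies in a compact subinterval of $(0,\infty)$, and the path is observed on $[0,T]$. For a fixed small tolerance, minus the logarithm of the minimax error probability has exact order $T^{2-2\beta}\log T$. Although the observations are centered Gaussian, the best order for quadratic estimators is only $T^{2-2\beta}$. The logarithm is gained by an estimator built from Hermite polynomials of growing degree. We find both exponents, up to constant factors, for all tolerances between $(T^{-1/2}\vee T^{2\beta-2})\log T$ and a small constant. The lower bounds come from a rank one perturbation of the noise which, on a rare event, imitates a change of the drift.
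\end{abstract}
\maketitle

\section{Introduction}

This paper concerns the estimation of $\theta>0$ from one trajectory of the Ornstein-Uhlenbeck process
\begin{equation}\label{sde}
\mathrm{d}X_t=-\theta X_t\dif t+\mathrm{d}G_t,\qquad X_0=0,\quad t\in[0,T],
\end{equation}
where $G$ is a centered Gaussian process whose covariance is only partly known. We ask how small the probability of missing $\theta$ by more than $\eps$ can be made.

When $G$ is a fractional Brownian motion, the maximum likelihood estimator was studied in \cite{KL}, and the least squares and second moment estimators in \cite{HN,HNZ}. An asymptotic expansion for the second moment estimator is given in \cite{TY}. For Hurst index above $\frac12$, the maximum likelihood estimator obeys a large deviation principle with speed $T$ \cite{BCS}; see \cite{Mar} for mixed fractional noise. Chen and Zhou \cite{CZ} replaced the fractional Brownian motion by any process satisfying the following hypothesis, which we state in integrated form.

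\begin{hyp}\label{hyp}
The process $(G_t)_{t\ge0}$ is continuous, centered and Gaussian, and
\[
\E[G_tG_s]=\int_0^t\!\!\int_0^s\big(C_\beta|u-v|^{2\beta-2}+\Psi(u,v)\big)\dif v\dif u,
\qquad |\Psi(u,v)|\le C_\beta'(uv)^{\beta-1}.
\]
\end{hyp}

We fix $\beta\in(\frac12,1)$ and $C_\beta,C_\beta'>0$, and write $\cG$ for the class of these processes. The estimators in \cite{CZ} are
\[
\hat\theta_T=\theta-\frac{\int_0^TX_t\dif G_t}{\int_0^TX_t^2\dif t},\qquad
\tilde\theta_T=\Big(\frac{1}{C_\beta\Gamma(2\beta-1)T}\int_0^TX_t^2\dif t\Big)^{-\frac1{2\beta}}.
\]
The first contains a Skorohod integral and is not computable from the path alone. The second is computable and needs no knowledge of $\Psi$. Chen and Zhou proved that both are strongly consistent. For $\beta<\frac34$ they also proved asymptotic normality and Berry-Ess\'een bounds, the bound for $\tilde\theta_T$ being $T^{-(3-4\beta)/2}$. Normal approximation for other indices, noises and sampling schemes is treated in \cite{CL,DEV,EC}. To our knowledge, the best possible decay of the error probability under Hypothesis~\ref{hyp} has not been determined before.

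Fix $\Theta=[\theta_-,\theta_+]$ with $0<\theta_-<\theta_+<\infty$, and let $P_{\theta,G}$ be the law of $X$. An \emph{estimator} is a Borel map $\vartheta:C[0,T]\to[-\infty,\infty]$. It may depend on $\beta,C_\beta,C_\beta',\Theta$, but not on $\theta$ or $\Psi$. Its worst error probability is
\[
r_T(\vartheta,\eps)=\sup_{\theta\in\Theta,\ G\in\cG}P_{\theta,G}\big(|\vartheta-\theta|>\eps\big).
\]
We call $\vartheta$ \emph{quadratic} if, for every $x>0$, the set $\{\vartheta>x\}$ has the form $\{\Pi>0\}$, where $\Pi$ is the sum of a constant, a continuous linear form and a continuous quadratic form on $C[0,T]$. Examples are $\tilde\theta_T$ and any ratio of two such polynomials with positive denominator. Put $\eps_T=(T^{-1/2}\vee T^{2\beta-2})\log T$ and
\[
S_T(\eps)=\min\Big\{\eps^2T,\ \eps T^{2-2\beta}\frac{\log T}{\log(1/\eps)}\Big\},\qquad
\tilde S_T(\eps)=\min\big\{\eps^2T,\ \eps T^{2-2\beta}\big\}.
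\]
There are positive constants $c,C,\eps_0,T_0$, depending only on $\beta,C_\beta,C_\beta',\Theta$, for which the following three theorems hold.

\begin{theorem}\label{thm lower}
Let $T\ge T_0$ and $\eps_T\le\eps\le\eps_0$. Then
\begin{align}
r_T(\vartheta,\eps)&\ge e^{-CS_T(\eps)}\quad\text{for every estimator }\vartheta,\label{low all}\\
r_T(\vartheta,\eps)&\ge e^{-C\tilde S_T(\eps)}\quad\text{for every quadratic estimator }\vartheta.\label{low quad}
\end{align}
\end{theorem}

\begin{theorem}\label{thm upper}
For $T\ge T_0$ there is an estimator $\theta_T^*$ such that, for all $\eps\in[\eps_T,\eps_0]$,
\[
r_T(\theta_T^*,\eps)\le e^{-cS_T(\eps)},\qquad r_T(\tilde\theta_T,\eps)\le e^{-c\tilde S_T(\eps)}.
\]
\end{theorem}

In \cite{CZ} the noise stays fixed as $T\to\infty$. The next theorem gives lower bounds in that setting.

\begin{theorem}\label{thm fixed}
\textup{(i)} For every $G\in\cG$, $\theta\in\Theta$ and $T\ge T_0$,
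\[
P_{\theta,G}\big(\hat\theta_T\le\theta/2\ \text{ and }\ \tilde\theta_T\le\theta/2\big)\ge\exp(-CT^{2-2\beta}).
\]
\textup{(ii)} Let $0<\eps\le\eps_0$, and let $\theta_1$ and $\theta_0=\theta_1+3\eps$ belong to $\Theta$. Let $\vartheta_n$ be an estimator based on $[0,n]$, $n\in\mathbb N$. Suppose that $\vartheta_n\to\theta_1$ almost surely when $\theta=\theta_1$ and $\Psi=0$. Then there is a single $G\in\cG$ such that, for all large $n$,
\[
P_{\theta_0,G}\big(|\vartheta_n-\theta_0|>\eps\big)\ge\exp\Big(-\frac{C\eps}{\log(1/\eps)}\,n^{2-2\beta}\log n\Big).
\]
\end{theorem}

Two special cases show what these results mean for the theorems of \cite{CZ}.

\begin{ex}
Fix $\eps\le\eps_0$. For every noise in $\cG$, the estimators of \cite{CZ} err with probability at least $\exp(-CT^{2-2\beta})$, while $\theta_T^*$ errs with probability at most $\exp(-c_\eps T^{2-2\beta}\log T)$. With the appropriate $C_\beta,C_\beta'$, this applies to the sub-fractional and bi-fractional Brownian motions of index $\beta>\frac12$. No strongly consistent estimator has a speed of larger order than $T^{2-2\beta}\log T$ for all $\theta\in\Theta$ and $G\in\cG$.
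\end{ex}

\begin{ex}
Let $\beta<\frac34$ and $\eps=z/\sqrt T$. Theorem~\ref{thm upper} gives the Gaussian tail bound
\[
P_{\theta,G}\big(\sqrt T|\tilde\theta_T-\theta|>z\big)\le e^{-cz^2},\qquad \log T\le z\le T^{(3-4\beta)/2}.
\]
If $z\le\eps_0\sqrt T$ and $z/T^{(3-4\beta)/2}\to\infty$, then $S_T(\eps)=o(z^2)$. So no estimator satisfies such a bound, uniformly over $\Theta\times\cG$, in a zone of larger order. The length of the zone is the reciprocal of the Berry-Ess\'een bound for $\tilde\theta_T$ in \cite{CZ}.
\end{ex}

The exponents arise as follows. Hypothesis~\ref{hyp} allows $\mathrm{d}G_t$ to contain a term $\eta T^{\beta-1}g(t)\dif t$ on $[0,T]$, with $\eta$ standard normal and $g$ bounded but unknown. With probability about $\exp(-CA^2T^{2-2\beta})$, this term is an input of amplitude $A$. Lowering $\theta$ by $\eps$ has nearly the same effect as a Gaussian input with variance of order $\eps$. A bounded random input can copy the covariance of that Gaussian input with $A^2\asymp\eps$, which defeats quadratic estimators. To defeat all estimators one needs $A^2\asymp\eps\log T/\log(1/\eps)$.

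The closest earlier work in method is that of Kotekal \cite{Kot}. He used cumulants and moment matching to show that the common variance of $n$ independent normal variables with bounded unknown means can be estimated to accuracy $\log\log n/\log n$, and no better. The last relation above is the counterpart of that rate. Hiding a variance in the means by moment matching appears already in \cite{WBCL}, and our quadrature estimate follows \cite{WV}. For Hermite statistics in normal mixtures see \cite{Lin,CaL}, and for comparing estimators by their deviations see \cite{Cat}. The present model has no unknown means. In the lower bound they must be produced inside a centered Gaussian noise, in continuous time and with long memory. In the upper bound they must be extracted from the covariance, although $\Psi$ need not be positive definite.

\begin{remark}
The constants $c$ and $C$ do not match, and we do not claim a limit for the normalized exponent. Theorems~\ref{thm lower} and~\ref{thm fixed}(ii) do not apply to procedures that know $\Psi$. The noises constructed for them satisfy the stronger bound $|\Psi(t,s)|\le C(t+s)^{2\beta-2}$ considered in \cite[Section 5.1]{CL}.
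\end{remark}

\section{Preliminary}

From now on $c$ and $C$ may change from line to line, $\eps_0$ is sufficiently small and $T$ is sufficiently large, all in terms of $\beta,C_\beta,C_\beta',\Theta$. The letter $N$ denotes a standard normal variable, and
\[
\tau=T^{2\beta-2},\qquad \nu=\min\{1-\beta,\ \beta-\tfrac12\}.
\]
For $\eps_T/4\le\eps\le\eps_0$ we have $\log T\ge\log(1/\eps)$ and
\begin{equation}\label{absorb}
S_T(\eps)\ge\tilde S_T(\eps)\ge\tfrac1{16}\log T.
\end{equation}
Hence a factor $cT^{-1/2}$ in a lower bound, or a constant factor in an upper bound, can be absorbed into the exponent.

Let $B$ be the two-sided fractional Brownian motion normalized so that it satisfies Hypothesis~\ref{hyp} with $\Psi=0$. Write $\cF\phi(\lambda)=\int e^{-\ii\lambda t}\phi(t)\dif t$. The Hilbert space $\FH_1$ of $B$ has the norm
\[
\|\phi\|_{\FH_1}^2=\E\Big(\int\phi\dif B\Big)^2=\int_\R|\cF\phi|^2f\dif\lambda,
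\]
where $f(\lambda)$ is a positive multiple of $|\lambda|^{1-2\beta}$. The stationary process $Y_t=\int_{-\infty}^te^{-\theta(t-s)}\dif B_s$ has covariance
\[
\rho_\theta(t)=\int_\R\frac{e^{\ii\lambda t}f(\lambda)}{\theta^2+\lambda^2}\dif\lambda
=\frac{C_\beta}{2\theta}\int_\R e^{-\theta|u|}|t-u|^{2\beta-2}\dif u.
\]
The last expression shows that, for $\theta\in\Theta$,
\begin{equation}\label{rho}
c(1+|t|)^{2\beta-2}\le\rho_\theta(t)\le C(1+|t|)^{2\beta-2},\qquad
\rho_\theta(0)=a(\theta):=C_\beta\Gamma(2\beta-1)\theta^{-2\beta}.
\end{equation}

\begin{lemma}\label{lem cov}
For $\theta\in\Theta$, $G\in\cG$ and $s,t\ge0$,
\[
\big|\E[X_tX_s]-\rho_\theta(t-s)\big|\le C(1+t)^{\beta-1}(1+s)^{\beta-1}.
\]
\end{lemma}
\begin{proof}
We have $X_t=\int_0^te^{-\theta(t-u)}\dif G_u$ and, as in \cite{CZ},
\[
\int_0^te^{-\theta(t-u)}u^{\beta-1}\dif u\le C(1+t)^{\beta-1}.
\]
This bounds the contribution of $\Psi$. When $\Psi=0$ we have $X_t=Y_t-e^{-\theta t}Y_0$, so the difference equals $-e^{-\theta t}\rho_\theta(s)-e^{-\theta s}\rho_\theta(t)+e^{-\theta(t+s)}\rho_\theta(0)$. Now use \eqref{rho}.
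\end{proof}

\begin{nott}
For $h\in L^2[0,T]$, let
\[
\|h\|_T=\sup\Big\{\int_0^Th\phi\dif t:\ \phi\text{ a step function on }[0,T],\ \|\phi\|_{\FH_1}\le1\Big\}.
\]
This is the Cameron-Martin norm of $\int_0^\cdot h$ for $B$ on $[0,T]$, and it is a Hilbert norm where it is finite. Let also
\[
[h]_T=\sup_{0\le t\le T}|h(t)|+\sup_{0\le s<t\le T}\frac{|h(t)-h(s)|}{(t-s)^{1/2}},\qquad [h]=\sup_{T>0}\,[h]_T.
\]
\end{nott}

\begin{lemma}\label{lem CM}
If $\bar h\in L^2(\R)$ agrees with $h$ on $[0,T]$, then
\begin{equation}\label{ext}
\|h\|_T^2\le\frac1{4\pi^2}\int_\R\frac{|\cF\bar h|^2}{f}\dif\lambda.
\end{equation}
Moreover, $\|h\|_T\le C\sqrt T\,[h]_T$ for $T\ge1$.
\end{lemma}
\begin{proof}
Plancherel's identity and the Cauchy-Schwarz inequality give \eqref{ext}. Its right side is a constant multiple of
\[
\int_\R|u|^{-2\beta}\int_\R|\bar h(t+u)-\bar h(t)|^2\dif t\dif u.
\]
For the extension by zero, the inner integral is at most $4T[h]_T^2(|u|\wedge1)$. Since $1<2\beta<2$, the second claim follows.
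\end{proof}

\begin{lemma}\label{lem gauss}
Let $\mu,\mu'$ be the laws on $C[0,T]$ of centered Gaussian processes $W,W'$ starting at $0$, and let $\FH$ be the Hilbert space of $W$. Suppose that
\[
\E\Big(\int\phi\dif W'\Big)^2=\|\phi\|_\FH^2+\langle\K\phi,\phi\rangle_\FH
\]
for all step functions $\phi$, where $\K$ is symmetric and Hilbert-Schmidt with $\|\K\|\le\frac14$. Then $\mu(E)^2\le\exp(\|\K\|_{\mathrm{HS}}^2)\,\mu'(E)$ for every Borel set $E$.
\end{lemma}
\begin{proof}
In an eigenbasis of $\K$, the two laws are the products of $\mathcal N(0,1)$ and of $\mathcal N(0,1+\alpha_k)$, where $\alpha_k$ are the eigenvalues. They are equivalent by Kakutani's theorem, and
\[
\int\Big(\frac{\mathrm{d}\mu}{\mathrm{d}\mu'}\Big)^2\dif\mu'=\prod_k\Big(1+\frac{\alpha_k^2}{1+2\alpha_k}\Big)^{1/2}\le\exp\Big(\sum_k\alpha_k^2\Big).
\]
Apply the Cauchy-Schwarz inequality.
\end{proof}

We shall use four classical facts.
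\begin{itemize}
\item[(F1)] If $F$ is an $L$-Lipschitz function of a standard Gaussian vector, then $P(F-\E F\ge x)\le e^{-x^2/(2L^2)}$ for $x>0$. This applies to the maximum of finitely many centered jointly Gaussian variables with variances at most $L^2$ \cite[Chapter 5]{BLM}.
\item[(F2)] If $\mu_k\ge0$ are summable and $N_k$ are independent standard normal variables, then for $x>0$ \cite[Lemma 1]{LM}
\[
P\Big(\Big|\sum_k\mu_k(N_k^2-1)\Big|\ge x\Big)\le2\exp\Big(-c\min\Big\{\frac{x^2}{\sum_k\mu_k^2},\frac{x}{\max_k\mu_k}\Big\}\Big).
\]
\item[(F3)] A polynomial $F$ of degree at most two in independent standard normal variables and random signs satisfies $\E F^4\le81(\E F^2)^2$ \cite[Chapters 9 and 11]{OD}.
\item[(F4)] For each $p\ge1$, Gauss-Hermite quadrature gives a variable $\zeta$ with $p$ values such that $|\zeta|\le2\sqrt p$ and $\E\zeta^k=\E N^k$ for $k<2p$ \cite{Sz}. The monic Hermite polynomials for $\mathcal N(0,1)$ satisfy $|\mathrm{He}_k(x)|\le1.09\sqrt{k!}\,e^{x^2/4}$ \cite[22.14.17]{AS}.
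\end{itemize}
If $F$ is an $L^4$ limit of polynomials as in (F3), then H\"older's inequality gives $\E(F-\E F)_\pm=\frac12\E|F-\E F|\ge\frac1{18}\|F-\E F\|_2$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{PZ}
P(F\ge\E F)\ge c_0,\qquad P(F\le\E F)\ge c_0,\qquad c_0:=\tfrac1{324}.
\end{equation}

\section{The Lower Bounds: Proof of Theorem~\ref{thm lower}}

Let $\eps_T\le\eps\le\eps_0$, and let $\theta_1$ and $\theta_0=\theta_1+3\eps$ belong to $\Theta$. Denote
\[
\Delta=\theta_0^2-\theta_1^2\le C\eps,\qquad q(\lambda)=\frac{f(\lambda)}{\theta_1^2+\lambda^2}.
\]

\begin{nott}
$\Q_h$ is the law on $C[0,T]$ of the solution of
\[
\mathrm{d}X_t=(h(t)-\theta_0X_t)\dif t+\mathrm{d}B_t,\qquad X_0=0.
\]
A random $h$ is always independent of $B$, and $\Q_h$ is then a mixture.
\end{nott}

The solution is the image of $B+\int_0^\cdot h$ under a linear homeomorphism of $C[0,T]$. For deterministic $g$ and $h$, the Cameron-Martin theorem and Lemma~\ref{lem CM} therefore give
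\begin{equation}\label{TV}
\tv(\Q_g,\Q_h)\le\|g-h\|_T\le C\sqrt T\,[g-h]_T.
\end{equation}

We first expand the stationary process in a series that stays bounded whenever its coefficients do. The construction is of wavelet type; compare \cite{MST}.

\begin{lemma}\label{lem frame}
There are smooth real functions $\psi_i$, $i\in\mathbb Z^2$, and a set $I=I_T\subset\mathbb Z^2$ with $|I|\le T^{C}$, such that
\begin{itemize}
\item[(a)] $\sum_i\psi_i(t)\psi_i(s)=\rho_{\theta_1}(t-s)$;
\item[(b)] $\|\sum_ix_i\psi_i\|_T^2\le\theta_1^{-2}\sum_ix_i^2$ for finitely supported real $x$;
\item[(c)] $[\sum_ix_i\psi_i]\le C\sup_i|x_i|$ for bounded $x$, the series converging absolutely;
\item[(d)] $\sum_i\|\psi_i\|_T^2\le CT$ and $\sum_{i\notin I}\|\psi_i\|_T^2\le C/T$.
\end{itemize}
\end{lemma}
\begin{proof}
Take a smooth, real, even function $\chi$ supported in $\{\frac12\le|\lambda|\le2\}$, with $\sum_{j\in\mathbb Z}\chi(2^{-j}\lambda)^2=1$ for $\lambda\ne0$. For $i=(j,k)$ put
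\[
e_{jk}(\lambda)=(2\pi2^j)^{-1/2}e^{-\ii k2^{-j}\lambda}\chi(2^{-j}\lambda),\qquad
\psi_{jk}(t)=\int_\R e^{\ii\lambda t}e_{jk}(\lambda)\sqrt{q(\lambda)}\dif\lambda.
\]
The $\psi_{jk}$ are real because $\chi$ and $q$ are even. Parseval's identity on each interval $[-\pi2^j,\pi2^j]$ gives $\sum_i|\langle u,e_i\rangle|^2=\|u\|_{L^2}^2$ for $u\in L^2(\R)$. Polarization yields (a), and duality yields $\|\sum_ix_ie_i\|_{L^2}^2\le\sum_ix_i^2$. Since $\cF\psi_i=2\pi e_i\sqrt q$ and $q/f\le\theta_1^{-2}$, (b) follows from \eqref{ext}.

A change of variable gives $\psi_{jk}(t)=a_j\varphi_j(2^jt-k)$, where
\[
a_j=\big(2^jq(2^j)\big)^{1/2}\le C\min\{2^{j(1-\beta)},2^{-j\beta}\},\qquad
\varphi_j(y)=\frac1{\sqrt{2\pi}}\int_\R\frac{e^{\ii\lambda y}\chi(\lambda)|\lambda|^{\frac12-\beta}}{(1-b_j+b_j\lambda^2)^{1/2}}\dif\lambda,
\]
and $b_j=4^j/(\theta_1^2+4^j)\in[0,1]$. Two integrations by parts give
\[
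|\varphi_j(y)|+|\varphi_j'(y)|\le C(1+|y|)^{-2}
\]
uniformly in $j$. Suppose $\sup_i|x_i|\le1$ and let $h_j=\sum_kx_{jk}\psi_{jk}$. Then $|h_j|\le Ca_j$ and $|h_j'|\le C2^ja_j$, so
\begin{equation}\label{level}
[h_j]\le Ca_j(1+2^{j/2})\le C2^{-\nu|j|}.
\end{equation}
Summing over $j$ proves (c).

Let $J=\lceil\nu^{-1}\log_2T\rceil$ and $I=\{(j,k):|j|\le J,\ |k|\le2^{J+1}T\}$. Suppose in addition that $x$ vanishes on $I$. By \eqref{level}, the levels $|j|>J$ contribute at most $C/T$ to $[\sum_ix_i\psi_i]_T$. If $|j|\le J$, $|k|>2^{J+1}T$ and $t\in[0,T]$, then $|2^jt-k|\ge|k|/2$. For these levels, \eqref{level} thus holds on $[0,T]$ with an extra factor $C/T$. Hence $[\sum_ix_i\psi_i]_T\le C/T$.

Finally, for a finite set $I'$ and independent random signs $\sigma_i$,
\[
\sum_{i\in I'}\|\psi_i\|_T^2=\E\Big\|\sum_{i\in I'}\sigma_i\psi_i\Big\|_T^2\le CT\,\E\Big[\sum_{i\in I'}\sigma_i\psi_i\Big]_T^2.
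\]
Both claims in (d) follow.
\end{proof}

Let $\xi_i$ be independent standard normal variables, and define
\[
Z=\sqrt\Delta\sum_i\xi_i\psi_i.
\]
By (a), the series converges in $L^2[0,T]$, almost surely and in every moment, and $Z$ has covariance $\Delta\rho_{\theta_1}$. The input $Z$ has nearly the same effect as replacing $\theta_0$ by $\theta_1$.

\begin{proposition}\label{prop compare}
For every Borel set $E\subset C[0,T]$,
\[
\Q_Z(E)^2\le2P_{\theta_1,B}(E),\qquad \Q_0(E)^2\le e^{C\eps^2T}\Q_Z(E).
\]
\end{proposition}
\begin{proof}
Let $Y$ be the stationary process with drift $\theta_1$, and let $W=B+3\eps\int_0^\cdot Y_s\dif s$. For a step function $\phi$, the variance of $W(\phi)=\int\phi\dif W$ is
\[
\int_\R|\cF\phi|^2\Big|1+\frac{3\eps}{\theta_1+\ii\lambda}\Big|^2f\dif\lambda
=\|\phi\|_{\FH_1}^2+\Delta\int_\R|\cF\phi|^2q\dif\lambda.
\]
Thus $W$ has the law of $B+\int_0^\cdot Z$. The process $X_t=Y_t-e^{-\theta_1t}Y_0$ has law $P_{\theta_1,B}$. It also solves \eqref{sde} with drift $\theta_0$ and noise
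\[
W'=B+3\eps\int_0^\cdot X_s\dif s=W-3\eps Y_0\int_0^\cdot e^{-\theta_1s}\dif s.
\]
With $\ell(\phi)=\int_0^Te^{-\theta_1t}\phi(t)\dif t$, we have
\[
\E W'(\phi)^2-\E W(\phi)^2=-6\eps\,\ell(\phi)\,\E[Y_0W(\phi)]+9\eps^2\ell(\phi)^2\,\E Y_0^2.
\]
Applying \eqref{ext} to $e^{-\theta_1t}\mathbf 1_{\{t\ge0\}}$ gives $|\ell(\phi)|\le C\|\phi\|_{\FH_1}\le C\|W(\phi)\|_2$. Also $|\E[Y_0W(\phi)]|\le C\|W(\phi)\|_2$. So the operator $\K$ of Lemma~\ref{lem gauss} has rank at most two and norm at most $C\eps$. This proves the first inequality.

For the second, apply Lemma~\ref{lem gauss} to $B$ and $B+\int_0^\cdot Z$. Now $\langle\K\phi,\phi\rangle_{\FH_1}=\Delta\sum_i(\int\psi_i\phi)^2$. By Lemma~\ref{lem frame}(b) and (d), $\|\K\|\le C\eps$ and $\operatorname{tr}\K\le C\eps T$. Hence $\|\K\|_{\mathrm{HS}}^2\le C\eps^2T$.
\end{proof}

Next we replace $Z$ by a bounded input.

\begin{proposition}\label{prop match}
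There is a random smooth function $h$, taking finitely many values, such that
\[
[h]\le A_T:=C\Big(\frac{\eps\log T}{\log(1/\eps)}\Big)^{1/2},\qquad \tv(\Q_h,\Q_Z)\le\frac14.
\]
\end{proposition}
\begin{proof}
For $x\in\R^I$ write $h_x=\sqrt\Delta\sum_{i\in I}x_i\psi_i$. Let $\xi=(\xi_i)_{i\in I}$, and let $\zeta=(\zeta_i)_{i\in I}$ consist of independent copies of the variable in (F4), with $p$ to be chosen. We take $h=h_\zeta$. By \eqref{TV} and Lemma~\ref{lem frame}(d),
\begin{equation}\label{tail}
\tv(\Q_Z,\Q_{h_\xi})\le\E\|Z-h_\xi\|_T\le CT^{-1/2}.
\end{equation}

Let $\mathsf G$ be the Gram matrix of $(\sqrt\Delta\psi_i)_{i\in I}$ for $\|\cdot\|_T$. By Lemma~\ref{lem frame}(b), its eigenvalues lie in $[0,D]$, where $D=\Delta/\theta_1^2\le C\eps$. The Cameron-Martin formula reads
\[
\frac{\mathrm{d}\Q_{h_x}}{\mathrm{d}\Q_0}=\exp\big(\langle x,U\rangle-\tfrac12\langle x,\mathsf Gx\rangle\big),
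\]
where the statistic $U$ has law $\mathcal N(\mathsf Gx,\mathsf G)$ under $\Q_{h_x}$. Hence $\tv(\Q_{h_\zeta},\Q_{h_\xi})$ equals the distance between the corresponding laws of $U$.

The law $\mathcal N(\mathsf Gx,\mathsf G)$ can be generated from $y\sim\mathcal N(\sqrt Dx,\mathrm{Id})$ without knowing $x$: add to $D^{-1/2}\mathsf Gy$ an independent $\mathcal N(0,\mathsf G-\mathsf G^2/D)$ vector. In both mixtures the coordinates of $y$ are independent. Therefore
\[
\tv(\Q_{h_\zeta},\Q_{h_\xi})\le|I|\,\tv\big(\sqrt D\zeta_i+N,\ \mathcal N(0,1+D)\big).
\]
By Mehler's formula and (F4), the $\chi^2$ divergence of the first law on the right from the second is
\[
\sum_{k\ge2p}\Big(\frac D{1+D}\Big)^k\frac{(\E\,\mathrm{He}_k(\zeta_i))^2}{k!}\le1.2\,e^{2p}D^{2p}(1+D)\le4(eD)^{2p}.
\]
Their distance is thus at most $(eD)^p\le\eps^{p/2}$. Since $|I|\le T^C$, we can choose an integer $p\le C\log T/\log(1/\eps)$ with $|I|\eps^{p/2}\le1/T$. Together with \eqref{tail}, this gives the bound on $\tv$. Lemma~\ref{lem frame}(c) gives $[h]\le C\sqrt{\Delta p}\le A_T$.
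\end{proof}

The last ingredient turns a bounded input into a rare event for a centered Gaussian noise. Fix a smooth $\omega:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

\begin{lemma}\label{lem hide}
Let $h$ be deterministic with $[h]\le A$, where $A>0$, and let $\Q_h(F)\ge c_0$ for a Borel set $F$. Then there is $G\in\cG$ with
\[
P_{\theta_0,G}(F)\ge cT^{-1/2}\exp(-CA^2/\tau).
\]
\end{lemma}
\begin{proof}
Let $\eta$ be standard normal and independent of $B$. Put
\begin{equation}\label{g}
g(t)=\kappa\,T^{\beta-1}\omega(t/T)\,h(t)/A,\qquad G=B+\eta\int_0^\cdot g(s)\dif s.
\end{equation}
Then $\Psi(t,s)=g(t)g(s)$, and
\[
|\Psi(t,s)|\le\kappa^2T^{2\beta-2}\mathbf 1_{\{t\vee s\le2T\}}\le2\kappa^2(t\vee s)^{2\beta-2}\le2\kappa^2(ts)^{\beta-1}.
\]
So $G\in\cG$ for a small constant $\kappa>0$.

Given $\eta$, the law of $X$ is $\Q_{\eta g}$. With $\bar\eta=A/(\kappa\sqrt\tau)$ we have $\bar\eta g=h$ on $[0,T]$. Also $[g]\le CT^{\beta-1}\le C$. By \eqref{TV}, $\Q_{\eta g}(F)\ge c_0/2$ whenever $|\eta-\bar\eta|\le cT^{-1/2}$. This event has probability at least $cT^{-1/2}e^{-\bar\eta^2}$.
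\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm lower}]
Take $\theta_1=\theta_-$, and write $r=r_T(\vartheta,\eps)$ and $E=\{\vartheta>\theta_1+\eps\}$. We may assume $\sqrt{2r}<c_0$. By the definition of $r$ and Proposition~\ref{prop compare},
\begin{equation}\label{two}
\Q_Z(E)\le\sqrt{2r}<c_0,\qquad P_{\theta_0,G}(E^c)\le r\quad\text{for all }G\in\cG.
\end{equation}
Since $\Q_0=P_{\theta_0,B}$, the same proposition gives $(1-r)^2\le e^{C\eps^2T}\sqrt{2r}$. Hence
\begin{equation}\label{gauss low}
r\ge c\,e^{-C\eps^2T}.
\end{equation}
The function $h$ of Proposition~\ref{prop match} satisfies $\Q_h(E^c)\ge\frac12$, and so does one of its realizations. Lemma~\ref{lem hide} and \eqref{two} give $r\ge cT^{-1/2}\exp(-CA_T^2/\tau)$. With \eqref{gauss low} and \eqref{absorb}, this proves \eqref{low all}.

Now let $\vartheta$ be quadratic, so that $E=\{\Pi>0\}$. Take $h=\sqrt\Delta\sum_i\sigma_i\psi_i$ with independent random signs $\sigma_i$. Lemma~\ref{lem frame}(c) gives $[h]\le C\sqrt\eps$.

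Expand $B$ in a series with independent standard normal coefficients. This series, and those for $\int_0^\cdot Z$ and $\int_0^\cdot h$, converge in $L^8(\Omega;C[0,T])$. Under $\Q_Z$ and under $\Q_h$, the variable $\Pi$ is therefore the $L^4$ limit of the same sequence of polynomials of degree at most two in the coefficients. The means of these polynomials depend only on the first two moments of the coefficients. So $\Pi$ has the same mean $\bar\Pi$ under both laws, and \eqref{PZ} applies under both.

Since $\Q_Z(\Pi>0)<c_0$, we must have $\bar\Pi\le0$. Hence $\Q_h(E^c)\ge\Q_h(\Pi\le\bar\Pi)\ge c_0$, and the same bound holds for some realization of $h$. Lemma~\ref{lem hide} gives $r\ge cT^{-1/2}\exp(-C\eps/\tau)$. With \eqref{gauss low} and \eqref{absorb}, this proves \eqref{low quad}.
\end{proof}

\section{The Upper Bounds}

All estimates in this section are uniform in $\theta\in\Theta$ and $G\in\cG$. We begin with the second moment estimator.

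\begin{proposition}\label{prop moment}
For $\eps_T/4\le\eps\le\eps_0$ we have $r_T(\tilde\theta_T,\eps)\le e^{-c\tilde S_T(\eps)}$.
\end{proposition}
\begin{proof}
Let $\mu_k$ be the eigenvalues of the covariance operator of $X$ on $L^2[0,T]$, so that $\int_0^TX_t^2\dif t$ has the law of $\sum_k\mu_kN_k^2$. The error kernel in Lemma~\ref{lem cov} has Hilbert-Schmidt norm at most $CT\tau$, and the same bound holds for its integral along the diagonal. By \eqref{rho},
\[
\int_{-T}^T\rho_\theta\dif t\le CT\tau,\qquad \int_{-T}^T\rho_\theta^2\dif t\le C(1+T\tau^2\log T).
\]
Therefore
\[
\Big|\sum_k\mu_k-Ta(\theta)\Big|\le CT\tau,\qquad \max_k\mu_k\le CT\tau,\qquad \sum_k\mu_k^2\le C(T+T^2\tau^2\log T).
\]
If $|\tilde\theta_T-\theta|>\eps$, then $|\int_0^TX_t^2\dif t-Ta(\theta)|\ge c\eps T$. Since $\eps\ge\frac14\tau\log T$, the bias $CT\tau$ is at most half of this, and $\eps^2/(\tau^2\log T)\ge\eps/(4\tau)$. The claim follows from (F2).
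\end{proof}

To gain the logarithm we use the increments
\[
V_i=X_{n+i}-X_{n+i-1},\qquad 1\le i\le n:=\lfloor T/2\rfloor.
\]
Let $\Sigma$ be their covariance matrix, and let $\Sigma^0$ be that of the same increments of $Y$. Then $\Sigma^0_{jk}=\int e^{\ii\lambda(j-k)}p_\theta(\lambda)\dif\lambda$, where
\[
p_\theta(\lambda)=\frac{|e^{\ii\lambda}-1|^2f(\lambda)}{\theta^2+\lambda^2}\le C(1+|\lambda|)^{-1-2\beta}.
\]
The $2\pi$-periodization of $p_\theta$ is bounded. Together with Lemma~\ref{lem cov}, this gives
\begin{equation}\label{Sigma}
\|\Sigma^0\|\le C,\qquad |\Sigma_{jk}-\Sigma^0_{jk}|\le C\tau,\qquad \Sigma^0_{jj}=v(\theta):=\int_\R p_\theta\dif\lambda.
\end{equation}
On $\Theta$ we have $c\le v(\theta)\le v_+:=v(\theta_-)$, and $v'(\theta)\le-c_1$ for some constant $c_1\in(0,1]$. It therefore suffices to estimate $v=v(\theta)$.

\begin{nott}
Let $\gamma=\nu/10$, so that $\tau\le T^{-20\gamma}$ and $T\tau\ge T^{20\gamma}$. For $T^{-\gamma}\le\delta\le\eps_0$ put
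\[
m=\Big\lfloor\frac{\gamma\log T}{\log(1/\delta)}\Big\rfloor\ge1,\qquad M=(2m-1)!!\,\delta^m,\qquad A=\tfrac18M^{\frac1{2m}},\qquad b=\sqrt{m/\delta}.
\]
Let $\pi_b$ be the projection of $\R$ onto $[-b,b]$. For $0\le w\le v_+$ define
\[
H_w(y)=\E(y+\ii\sqrt wN)^{2m},\qquad F_w(y)=\frac{H_w(\pi_by)}{M},\qquad \bar F_w=\frac1n\sum_{i=1}^nF_w(V_i).
\]
Let $\mathcal W=\frac\delta{64}\mathbb Z\cap[0,v_+]$. Define $\hat v_\delta$ as the smallest $w\in\mathcal W$ with $\bar F_w\le\frac12$, and as $v_+$ if there is none.
\end{nott}

Here $H_w$ is the real Hermite polynomial of degree $2m$ with variance parameter $w$. Since $(m/e)^m\le(2m-1)!!\le(2m)^m$, we have
\begin{equation}\label{sizes}
M\ge(m\delta/e)^m,\qquad cm\delta\le A^2\le m\le\log T,\qquad \delta^{-m}\le T^\gamma.
\end{equation}

\begin{lemma}\label{lem hermite}
Each $F_w$ is $T^{3\gamma}$-Lipschitz. For $|x|\le A$,
\[
\E F_w(x+\sqrt vN)\ge\tfrac{15}{16}\ \text{ if }w\le v-\delta,\qquad
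\E F_w(x+\sqrt vN)\le\tfrac18\ \text{ if }v-\tfrac\delta{64}\le w\le v.
\]
\end{lemma}
\begin{proof}
On $[-b,b]$ we have $|H_w'|\le2m(b+C\sqrt m)^{2m-1}\le(Cm/\delta)^m$. By \eqref{sizes}, the Lipschitz constant of $F_w$ is at most $(C\delta^{-2})^m\le\delta^{-3m}\le T^{3\gamma}$.

Let $y=x+\sqrt vN$. Both $H_w(y)$ and $H_w(\pi_by)$ have $L^2$ norm at most $(Cm)^m$, and $P(|y|>b)\le2e^{-cm/\delta}$. The Cauchy-Schwarz inequality gives
\[
\big|\E F_w(y)-M^{-1}\E H_w(y)\big|\le\big(C\delta^{-1}e^{-c/\delta}\big)^m\le\tfrac1{16}.
\]
For $w\le v$, comparison of generating functions shows that
\[
\E H_w(y)=\E(x+\sqrt{v-w}\,N)^{2m}.
\]
All terms in the binomial expansion of the right side are nonnegative, so it is at least $M$ when $v-w\ge\delta$. When $v-w\le\delta/64$, Minkowski's inequality bounds it by $(A+\frac18M^{1/(2m)})^{2m}\le M/16$.
\end{proof}

\begin{proposition}\label{prop hermite}
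For $T^{-\gamma}\le\delta\le\eps_0$ we have $P_{\theta,G}(|\hat v_\delta-v|>\delta)\le2\exp(-cm\delta/\tau)$.
\end{proposition}
\begin{proof}
Let $\Lambda=T^{1-8\gamma}\tau$. Let $V''$ be the projection of $V$ onto the eigenspaces of $\Sigma$ with eigenvalues above $\Lambda$, and let $V'=V-V''$. This splitting is used only in the proof. The vectors $V'$ and $V''$ are independent, and their covariances satisfy
\[
\|\Sigma'\|\le\Lambda,\qquad \Sigma''\le\Sigma,\qquad \Sigma''\le\Sigma^2/\Lambda.
\]
By \eqref{Sigma},
\begin{equation}\label{diag}
\Sigma''_{ii}\le\frac1\Lambda\sum_j\Sigma_{ij}^2\le\frac{C(1+T\tau^2)}{\Lambda}\le CT^{-12\gamma},\qquad
\Big|\sqrt{\Sigma'_{ii}}-\sqrt v\Big|\le CT^{-12\gamma}.
\end{equation}

First, we show that $V''$ is close to a vector bounded by $A$. Let $s=\lceil1/\tau\rceil\le n$, and let $L$ be the average of the $s$ largest of the numbers $|V_i''|$. Then $L=\max_\sigma\langle\sigma,V''\rangle/s$, where $\sigma$ runs over the vectors in $\{-1,0,1\}^n$ with exactly $s$ nonzero entries. By \eqref{Sigma}, each variable in this maximum has variance at most
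\[
s^{-2}\langle\sigma,\Sigma\sigma\rangle\le C(s^{-1}+\tau)\le C\tau.
\]
By \eqref{diag}, and since $A\ge cT^{-\gamma/2}$,
\[
\E L\le\E\max_i|V_i''|\le CT^{-6\gamma}\sqrt{\log T}\le A/2.
\]
Hence (F1) and \eqref{sizes} give
\begin{equation}\label{bad1}
P(L>A)\le\exp(-cA^2/\tau)\le\exp(-cm\delta/\tau).
\end{equation}
Put $x_i=\pi_AV_i''$. On $\{L\le A\}$, only the $s$ largest coordinates can exceed $A$ in absolute value, so $\sum_i|V_i''-x_i|\le sA$. On this event, Lemma~\ref{lem hermite} and \eqref{diag} give, for every $w$,
\begin{equation}\label{mean}
\Big|\E[\bar F_w\mid V'']-\frac1n\sum_{i=1}^n\E_NF_w(x_i+\sqrt vN)\Big|\le T^{3\gamma}\Big(\frac{sA}n+CT^{-12\gamma}\Big)\le\frac18.
\end{equation}
Here $\E_N$ averages over $N$ only, and we used $sA/n\le CT^{-20\gamma}\sqrt{\log T}$.

Second, given $V''$, the statistic $\bar F_w$ is a function of a standard Gaussian vector with Lipschitz constant at most $T^{3\gamma}\sqrt{\Lambda/n}\le CT^{-\gamma}\sqrt\tau$. Since $|\mathcal W|\le CT^\gamma$, (F1) gives
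\begin{equation}\label{bad2}
P\Big(\max_{w\in\mathcal W}\big|\bar F_w-\E[\bar F_w\mid V'']\big|>\frac18\Big)\le CT^\gamma\exp(-cT^{2\gamma}/\tau)\le\exp(-m\delta/\tau).
\end{equation}

Finally, suppose that neither of the events in \eqref{bad1} and \eqref{bad2} occurs. By \eqref{mean} and Lemma~\ref{lem hermite}, $\bar F_w\ge\frac{11}{16}$ at all grid points $w\le v-\delta$, while $\bar F_w\le\frac38$ at the largest grid point not exceeding $v$. Hence $v-\delta<\hat v_\delta\le v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm upper}]
The bound for $\tilde\theta_T$ is Proposition~\ref{prop moment}. We next find, for each $\eps\in[\eps_T/4,\eps_0]$, an estimator $\vartheta^\eps$ with
\begin{equation}\label{each}
r_T(\vartheta^\eps,\eps)\le e^{-cS_T(\eps)}.
\end{equation}
Put $\delta=c_1\eps$. If $\delta<T^{-\gamma}$, then $S_T(\eps)\le C\tilde S_T(\eps)$, and we take $\vartheta^\eps=\tilde\theta_T$. Otherwise, we project $\hat v_\delta$ onto the interval $v(\Theta)$ and apply $v^{-1}$. In this case $m\ge c\log T/\log(1/\eps)$, and \eqref{each} follows from Proposition~\ref{prop hermite}.

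To remove the dependence on $\eps$ we intersect confidence intervals, as in \cite{DLLO}. For the integers $k\ge0$ with $u_k:=2^{-k}\eps_0\ge\eps_T/4$, let $J_k=[\vartheta^{u_k}-u_k,\vartheta^{u_k}+u_k]$. Define $\theta_T^*$ as the smallest point of the last nonempty set among $J_0,\ J_0\cap J_1,\ \dots$.

Given $\eps\in[\eps_T,\eps_0]$, choose $k$ with $\eps/4<u_k\le\eps/2$. If $\theta\in J_0\cap\dots\cap J_k$, then $\theta_T^*\in J_k$, and so $|\theta_T^*-\theta|\le\eps$. We have $S_T(2u)\ge2S_T(u)$ for $2u\le\eps_0$, and $S_T(u_k)\ge S_T(\eps)/16$. Therefore
\[
r_T(\theta_T^*,\eps)\le\sum_{j\ge0}\exp\big(-c\,2^jS_T(u_k)\big)\le e^{-cS_T(\eps)}.\qedhere
\]
\end{proof}

\section{The Case of a Fixed Noise}

\begin{proof}[Proof of Theorem~\ref{thm fixed}]
(i) For $\alpha\in(0,\frac12]$ let $U=(\alpha T)^{-1/2}\int_{T-\alpha T}^TX_t\dif t$. By \eqref{rho} and Lemma~\ref{lem cov},
\[
\E U^2\ge\alpha T\big(c(1+\alpha T)^{2\beta-2}-C\tau\big).
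\]
Fixing $\alpha$ small enough, we obtain $\E U^2\ge cT\tau$. Since $U$ is centered normal and $\int_0^TX_t^2\dif t\ge U^2$, for every $K\ge1$ we have
\begin{equation}\label{energy}
P_{\theta,G}\Big(\int_0^TX_t^2\dif t\ge KT\Big)\ge\exp(-CK/\tau).
\end{equation}
The chaos representations at the beginning of \cite[Section 3]{CZ} can be written as
\[
\hat\theta_T\int_0^TX_t^2\dif t=\theta\int_0^T\E X_t^2\dif t+\tfrac12\big(\E X_T^2-X_T^2\big).
\]
By Lemma~\ref{lem cov}, the right side is at most $CT$. For a large constant $K$, the event in \eqref{energy} thus forces both $\hat\theta_T\le\theta/2$ and $\tilde\theta_T\le\theta/2$.

(ii) Let $T_l=2^l$ and
\[
E_l=\{\vartheta_n>\theta_1+\eps\text{ for some integer }n\in(T_{l-1},T_l]\}\subset C[0,T_l].
\]
Almost sure convergence gives $P_{\theta_1,B}(E_l)\le\frac1{32}$ for all large $l$. Apply Propositions~\ref{prop compare} and~\ref{prop match} with $T=T_l$. For all $l\ge l_0$, say, they give a deterministic $h_l$ with
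\[
[h_l]\le A_{T_l},\qquad \Q_{h_l}(E_l^c)\ge\tfrac12.
\]
Define $g_l$ by \eqref{g} with $(T,h,A)=(T_l,h_l,A_{T_l})$, so that $[g_l]\le CT_l^{\beta-1}$. Take independent standard normal variables $\eta_l$, independent of $B$, and put
\[
G=B+\int_0^\cdot\sum_{l\ge l_0}\eta_lg_l(s)\dif s.
\]
The series converges almost surely in the norm $[\,\cdot\,]$, and
\[
|\Psi(t,s)|\le\kappa^2\sum_{l:\ 2T_l\ge t\vee s}T_l^{2\beta-2}\le C\kappa^2(t\vee s)^{2\beta-2}.
\]
Hence $G\in\cG$ if $\kappa$ is a small enough constant.

Fix a large $l$. Write $T=T_l$, $\bar\eta=A_T/(\kappa\sqrt\tau)$ and $u=c_2T^{-1/2}$, where $c_2$ is a small constant. Consider the event
\[
\Omega_l=\big\{|\eta_l-\bar\eta|\le u\big\}\cap\bigcap_{k\ne l}\big\{|\eta_k|\le uT_k^{(1-\beta)/2}\big\}.
\]
On $\Omega_l$ we have $[\sum_k\eta_kg_k-h_l]_T\le Cu$. By \eqref{TV}, the conditional probability of $E_l^c$ given $(\eta_k)$ is then at least $\frac14$.

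At most $C\log T$ indices $k$ satisfy $uT_k^{(1-\beta)/2}<1$, and each contributes a factor at least $cu$ to $P(\Omega_l)$. The remaining thresholds are at least $1$ and grow geometrically, so the product of their factors is at least $c$. Consequently
\[
P_{\theta_0,G}(E_l^c)\ge\tfrac14P(\Omega_l)\ge\exp\big(-CA_T^2/\tau-C(\log T)^2\big).
\]
On $E_l^c$ we have $\vartheta_n\le\theta_0-2\eps$ for every integer $n\in(T/2,T]$. For such $n$,
\[
\frac{A_T^2}{\tau}\le\frac{C\eps}{\log(1/\eps)}\,n^{2-2\beta}\log n.
\]
Since $\eps$ is fixed, $(\log T)^2$ is of smaller order as $l\to\infty$. This proves (ii).
\end{proof}

\end{document}
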